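# Near-consistency of SQP subproblems with analytic constraints, without a constraint qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The restoration-free filter SQP algorithm of Shen, Xue and Pu shifts the linearized constraints when they are inconsistent. We ask how large the shift and the step must be near the feasible set if no constraint qualification holds. Let the constraints be real analytic, and let $x$ be a point of a fixed compact set at which the constraint violation $V(x)$ is sufficiently small. We prove that a step of length $O(V(x)^\alpha)$ reduces every violated linearized constraint by a fixed fraction $\xi>0$ and violates no other. In particular, Powell's relaxation of inequality constraints is consistent there with a fixed positive parameter. We also prove that a step of length $O(V(x)^\beta)$ reduces the total linearized violation to $O(V(x)^{1+\beta})$. For any number of polynomial constraints of degree at most $D$ in $n$ variables, one can take $\xi=\alpha=(4D)^{-n}$ and $\beta=(2n)^{-3}(4D)^{-n}$. For fixed $n\ge2$, the order $D^{-n}$ is optimal for all three numbers. Both statements fail for $C^\infty$ constraints.

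**Mathematical subject classification:** 90C30, 90C55, 14P15.

**Key words:** SQP, inconsistent subproblem, restoration phase, Łojasiewicz inequality.

## 1 Introduction

Our setting is the nonlinear program

$$
(\mathrm{NLP})\qquad \min f(x)\quad\text{s.t.}\quad c_i(x)=0,\ i\in\mathcal E,\qquad c_i(x)\le0,\ i\in\mathcal I,
$$

where $x\in\mathbb R^n$ and $\mathcal E\cup\mathcal I=\{1,\dots,m\}$. Its feasible set is $X$, and $V(x)$ is the $\ell_1$ constraint violation. A sequential quadratic programming (SQP) method minimizes a quadratic model of $f$ subject to

$$
c_i(x)+\nabla c_i(x)^Td=0,\ i\in\mathcal E,\qquad c_i(x)+\nabla c_i(x)^Td\le0,\ i\in\mathcal I,\qquad \|d\|_\infty\le\rho. \tag{1.1}
$$

The system (1.1) may have no solution. Filter methods [8, 10] then call a restoration phase. Powell [17] instead multiplies the values of the violated constraints by a common factor $\xi\in[0,1]$, and Tone [20] relaxes each constraint separately. Burke and Han [5] shift the right-hand sides by the residual of an auxiliary problem. Shen, Xue and Pu [19] use this last device to remove the restoration phase from a filter method. Their algorithm is steered by $\Phi(x,\sigma)$, the least linearized violation attainable with $\|d\|_\infty\le\sigma$. It consults the filter when $\Phi=0$, and otherwise performs a line search on $V$.

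Near a feasible non-KKT point satisfying the Mangasarian–Fromovitz constraint qualification (MFCQ), they show that $\Phi(x,\sigma)=0$ whenever $\sigma\ge\nu V(x)$, for some constant $\nu$ [19, Lemma 3.12]. A bound of this kind is a standing assumption in [8]. Without MFCQ, consistency has been studied for complementarity constraints in [9, 11]. Bolte, Hochart and Pauwels [3] show that small uniform perturbations of semialgebraic inequalities restore MFCQ.

The algorithm of [19], however, is meant to run without any constraint qualification. This raises a question: **what remains of their Lemma 3.12 at an arbitrary feasible point?** We show that for analytic constraints the linearization is always nearly consistent, in two senses. On a compact set, and wherever $V(x)$ is small enough, the following hold.

- Every violated constraint can be reduced by a fixed fraction, without violating another, by a step of length $O(V^\alpha)$.
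- The residual $\Phi$ is $O(V^{1+\beta})$, already for a radius $O(V^\beta)$.

For polynomials of degree at most $D$ we bound the fraction and both exponents independently of $m$, with the optimal order $D^{-n}$ for fixed $n\ge2$. The bounds leave a gap that depends only on $n$. We do not estimate the constants, or how small $V$ must be.

For one equation, these statements amount to the Łojasiewicz gradient inequality. For a system, applying that inequality to $V$ gives a descent direction, but no control of the individual linearized constraints.

A by-product is the local error bound $\operatorname{dist}(x,X)=O(V(x)^{1/N})$ for polynomial systems, where $N<(4D)^n$ in general and $N=D^n$ if $m=1$. The best earlier bounds known to us are as follows. D'Acunto and Kurdyka [6] obtain $D(3D-3)^{n-1}$ for one polynomial. The bound of Li, Mordukhovich and Pham [16] grows exponentially with the number of inequalities. Basu and Mohammad-Nezhad [1] remove the dependence on $m$, by means of a general bound $(8D)^{2(n+7)}$ on Łojasiewicz exponents. Kollár [13] reaches the order $D^n$ at isolated feasible points.

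Our tools come from elsewhere. The analytic case uses monomialization [2]. Reading exponents from the divisors of a normalized blow-up goes back to Lejeune-Jalabert and Teissier [15], and we bound their multiplicities in the manner of Ein and Lazarsfeld [7]. The residue relation in Lemma 3.4 is familiar from the study of critical points of $\prod_i c_i^{w_i}$; see [4, 18]. What we add is the combination of this relation with the signs of a real certificate of inconsistency.

Section 2 defines the subproblems. Section 3 proves the two statements and draws consequences for SQP methods. Section 4 gives the examples that limit them.

## 2 Subproblems

Write $\ell_i(x,d)=c_i(x)+\nabla c_i(x)^Td$ and $t^+=\max\{0,t\}$. As in [19], put

$$
q_l(x,d)=\sum_{i\in\mathcal E}|\ell_i(x,d)|+\sum_{i\in\mathcal I}\ell_i(x,d)^+,\qquad V(x)=q_l(x,0),
$$

$$
\Phi(x,\sigma)=\min_{\|d\|_\infty\le\sigma}q_l(x,d). \tag{2.2}
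$$

Constraint $i$ is *violated* at $x$ if it contributes a positive term to $V(x)$.

The modified subproblem of [19] replaces the zero right-hand sides in (1.1) by the residuals of the linear program (2.2). We need only the following facts about Algorithm 2.1 of that paper. It has parameters $\eta,r,\gamma\in(0,1)$ and $0<\rho_{\min}<\bar\rho$, and it maintains a bound $\mathcal U_k$. Each iteration does one of two things.

- It accepts a point with $V(x_{k+1})\le\mathcal U_k$ and keeps the bound.
- It executes *Step 4.2*, which is possible only if $V(x_k)>0$. This step uses a direction with $\|d\|_\infty\le\bar\rho$ and $q_l(x_k,d)\le\Phi(x_k,\sigma)$, for some $\sigma\ge\gamma\rho_{\min}$. It takes the first $t\in\{1,r,r^2,\dots\}$ such that

$$
V(x_k+td)\le V(x_k)-\eta t\,\bigl(V(x_k)-\Phi(x_k,\sigma)\bigr), \tag{2.3}
$$

and sets $x_{k+1}=x_k+td$ and $\mathcal U_{k+1}=V(x_{k+1})$.

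We also consider shifts that need no linear program.

**Definition 1.** Let $\xi\in(0,1]$. A vector $d$ is a *$\xi$-step* at $x$ if

$$
\begin{cases}
\ell_i(x,d)\ \text{lies between } 0 \text{ and } (1-\xi)c_i(x), & i\in\mathcal E,\\
\ell_i(x,d)\le(1-\xi)c_i(x)^+, & i\in\mathcal I.
\end{cases} \tag{2.4}
$$

These conditions are linear in $d$. For $\xi=1$ they are the usual linearized constraints, and for $\mathcal E=\emptyset$ they are Powell's relaxation. A $\xi$-step is also a $\xi'$-step for $\xi'\le\xi$, and it satisfies $q_l(x,d)\le(1-\xi)V(x)$.

**Remark 1.** Equations need an interval in (2.4), rather than Powell's common factor. For the system $x=0$, $x+x^2=0$, the conditions $\xi c_i+c_i'd=0$, $i=1,2$, are inconsistent for every $\xi>0$ and every small $x\ne0$.

**Definition 2.** Let $S\subset\mathbb R^n$ be compact. The constraints have property $P_1(\xi,\alpha)$, respectively $P_2(\beta)$, on $S$ if there are $\epsilon\in(0,1]$ and $\nu>0$ such that, for all $x\in S$ with $V(x)\le\epsilon$:

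- $P_1(\xi,\alpha)$: there is a $\xi$-step at $x$ with $\|d\|_\infty\le\nu V(x)^\alpha$;
- $P_2(\beta)$: $\Phi\bigl(x,\nu V(x)^\beta\bigr)\le\nu V(x)^{1+\beta}$.

Both properties persist when $\xi$, $\alpha$ or $\beta$ is decreased. Lemma 3.12 of [19] gives $P_1(1,1)$ near the points that it treats.

## 3 Consistency near the feasible set

The following assumptions are used.

(A1) $S\subset\mathbb R^n$ is compact.

(A2) The functions $c_i$ are real analytic on $\mathbb R^n$.

(A3) The functions $c_i$ are polynomials of degree at most $D$, where $D\ge1$.

Constraints that vanish identically have no effect and are discarded.

**Lemma 3.1.** *Under (A1) and (A2), the set $S$ is covered by finitely many sets $\pi(K)$, where $K=[-1,1]^n$ and $\pi$ is analytic near $K$, such that*

$$
c_i(\pi(y))=u_i(y)\,y^{a_i},\qquad i=1,\dots,m.
$$

*Here each $u_i$ is analytic and has no zero on $K$, and the exponents $a_i\in\mathbb N^n$ are totally ordered by the componentwise order.*

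**Proof.** Let $F$ be the product of the $c_i$ and of those differences $c_i-c_j$ that do not vanish identically. By [2, Theorem 4.4], there are finitely many analytic maps from $n$-dimensional manifolds, and compact sets whose images cover $S$, such that each pull-back of $F$ is locally a monomial times a unit. The ring of analytic germs is factorial, so every factor of $F$ has the same form. If two germs and their difference have this form, their exponents are comparable [2, Lemma 4.7]. Cover the compact sets by finitely many small coordinate cubes and rescale these cubes. □

**Theorem 3.2.** *Under (A1) and (A2), there is an integer $N\ge1$ such that the constraints have property $P_2(1/N)$ on $S$, and property $P_1(\xi,1/N)$ on $S$ for every $\xi\in(0,1/N)$.*

**Proof.** Let $N\ge1$ bound the degrees $|a_i|$ in all the charts of Lemma 3.1. Let $C\ge1$ bound $|u_i|$, $1/|u_i|$, $|\partial_ju_i/u_i|$ and $\|\partial_j\pi\|_\infty$ on $K$. If $V(x)=0$, take $d=0$. Otherwise let $x=\pi(y)$ and $0<V=V(x)<1/C$.

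Among the constraints violated at $x$, let $b$ have the smallest exponent. Then $|y^{a_b}|\le C|c_b(x)|\le CV<1$, so $a_b\ne0$. Choose $j$ to minimize $|y_j|$ among the indices with $a_{bj}\ge1$, and put $\tau=|y_j|$. Then

$$
\tau^N\le|y^{a_b}|\le CV. \tag{3.5}
$$

For $p\ge1$, define $d=-y_j\,\partial_j\pi(y)/(p+C\tau)$. By (3.5), $\|d\|_\infty\le C\tau=O(V^{1/N})$. The chain rule gives

$$
\ell_i(x,d)=(1-\theta_i)c_i(x),\qquad \theta_i=\frac{a_{ij}+\delta_i}{p+C\tau},\qquad |\delta_i|\le C\tau, \tag{3.6}
$$

where $\delta_i=y_j\partial_ju_i/u_i$.

First take $p=N$. Then $\theta_i\le1$ for all $i$, so every satisfied constraint remains satisfied. A violated constraint has $a_{ij}\ge a_{bj}\ge1$, and hence $\theta_i\ge(1-C\tau)/(N+C\tau)$. This is at least $\xi$ when $V$ is small. Thus $d$ is a $\xi$-step, which proves $P_1(\xi,1/N)$.

Now take $p=a_{bj}$, and consider two cases for the index $i$.

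*Case (i): $a_{ij}\le p$.* Then $\theta_i\le1$, so a satisfied constraint contributes nothing to $q_l(x,d)$. A violated constraint has $a_{ij}=p$. Hence $0\le1-\theta_i\le2C\tau$, and it contributes at most $2C\tau V$.

*Case (ii): $a_{ij}>p$.* By the total ordering, $y_jy^{a_b}$ divides $y^{a_i}$. Hence $|c_i(x)|\le C\tau|y^{a_b}|\le C^2\tau V$. Since $\theta_i$ is bounded, the contribution is $O(\tau V)$.

Therefore $q_l(x,d)=O(\tau V)=O(V^{1+1/N})$, which proves $P_2(1/N)$. □

This proof gives no useful bound on $N$. For polynomials we work with certificates of inconsistency instead. Given $x$ and $\lambda\in\mathbb R^m$, write

$$
w_i=\lambda_ic_i(x),\qquad \omega=\sum_i\lambda_i\nabla c_i(x),\qquad W_+=\sum_iw_i^+,\qquad W_-=\sum_i(-w_i)^+.
$$

**Lemma 3.3.** *Let $\sigma,\phi\ge0$. In each case below there is a vector $\lambda$, with at most $n+1$ nonzero components and with $\lambda_i\ge0$ for $i\in\mathcal I$, that satisfies the stated inequality.*

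1. *If there is no $\xi$-step at $x$ with $\|d\|_\infty\le\sigma$, then $\xi W_+>W_-+\sigma\|\omega\|_1$.*
2. *If $\Phi(x,\sigma)>m\phi$, then $\sum_iw_i>\phi\|\lambda\|_1+\sigma\|\omega\|_1$.*

**Proof.** In both cases, a system $\ell_i(x,d)\in I_i$, $i=1,\dots,m$, has no solution with $\|d\|_\infty\le\sigma$. In the first case the closed intervals $I_i$ are those of (2.4). In the second they are $[-\phi,\phi]$ for $i\in\mathcal E$ and $(-\infty,\phi]$ for $i\in\mathcal I$.

By Helly's theorem, a subsystem of at most $n+1$ conditions already has no solution in the box. Strictly separate the compact image of the box from the product of the corresponding intervals. This gives $\lambda$ with

$$
\sum_iw_i-\sigma\|\omega\|_1>\sum_i\sup_{t\in I_i}\lambda_it.
$$

The right-hand side is finite, so $\lambda_i\ge0$ on $\mathcal I$. It equals $(1-\xi)W_+$ in the first case and $\phi\|\lambda\|_1$ in the second. □

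Under (A3) we fix the numbers

$$
\kappa=\min\{m-1,n\},\qquad N=\binom{n+\kappa-1}{\kappa}D^n. \tag{3.7}
$$

Since $\binom{2n-1}{n}\le4^{n-1}$, we have $N\le(4D)^n/4$.

We shall argue by contradiction with sequences $(x_k,\lambda_k)$ from Lemma 3.3, where $x_k\in S$. After positive scaling and passage to a subsequence, we may assume the following.

- The vectors $\lambda_k$ are supported on a fixed set $J$ of $\kappa+1$ indices.
- We have $\|\lambda_k\|_\infty=1$, and one fixed component is constantly $1$ or constantly $-1$.

Call such a sequence *normalized*. Below, a *family* is a finite set of polynomials in $(x,\lambda)\in\mathbb C^n\times\mathbb C^J$, of degree at most $D$ in $x$, which are either all independent of $\lambda$ or all linear forms in $\lambda$. A *leading member* is one that is nonzero, and of largest modulus in the family, at every point of the sequence.

**Lemma 3.4.** *Assume (A1) and (A3). Let a normalized sequence be given, together with $e$ families that have leading members. There is a normal complex projective variety $Z$, with a birational morphism to $\mathbb P^n\times\mathbb P^\kappa$, such that a subsequence lifts to $Z$ and converges to a point $z$. Regard polynomials in $(x,\lambda)$ as rational functions on $Z$, using the normalization of $\lambda$. For a prime divisor $Y$ through $z$, let $p_j(Y)$ be the order of $c_j$ along $Y$. Then:*

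1. *The components of $x$ and $\lambda$ are regular at $z$. So is the quotient of any member of a family by its leading member.*
2. *For $j\in J$, we have $0\le p_j(Y)\le N$ and $\sum_{Y\ni z}p_j(Y)\le(2n)^{e+1}N$.*
3. *If $G$ is a nonzero rational function such that all $w_j/G$ and all $\omega_h/G$ are regular at $z$, then $\sum_{j\in J}p_j(Y)w_j/G$ vanishes on $Y$.*
4. *A rational function with nonnegative order along every $Y\ni z$ is regular at $z$, and hence bounded near $z$.*

**Proof.** Homogenize each family to bidegree $(D,0)$ or $(D,1)$. It then defines a rational map from $\mathbb P^n\times\mathbb P^\kappa$ to a projective space. Let $Z$ be the normalization of the closure of the joint graph of these $e$ maps.

The projection from $Z$ is an isomorphism over the open set where all the maps are defined, and the sequence lies in that set. The sequence therefore lifts. Since $Z$ is compact, a subsequence converges to some $z$.

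The points $x_k$ are bounded, so $z$ lies over $\mathbb C^n$. In each of the other projective factors, the coordinate that has largest modulus along the sequence is nonzero at $z$. This proves 1. Statement 4 is the standard consequence of normality [12, Proposition II.6.3A].

For 2, put $s=n+\kappa=\dim Z$. Let $L_1,\dots,L_{e+2}$ be the pull-backs of the hyperplane classes of $\mathbb P^n$, of $\mathbb P^\kappa$, and of the $e$ target spaces. These classes are base point free. Their sum is ample, because normalization is a finite morphism. We use that a product of $s-1$ base point free classes has nonnegative integer degree on every effective divisor; see [14, Sections 1.1 and 1.4].

Let $A=DL_1+L_2$. Each class $A-L_i$ is effective or zero. This is clear for $i=1,2$. For $i>2$, divide a homogenized member of the family by the corresponding coordinate section of $L_i$. These quotients agree on overlaps and define a nonzero section of $DL_1-L_i$ or of $A-L_i$.

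Let $M$ be a monomial of degree $s-1$ in the $L_i$. Replacing its factors by $A$, one at a time, gives

$$
DL_1\cdot M\le DL_1\cdot A^{s-1}=\binom{n+\kappa-1}{\kappa}D^n=N.
$$

The intersection number $L_1\cdot A^{s-1}$ is computed on $\mathbb P^n\times\mathbb P^\kappa$. The homogenization of $c_j$ defines an effective divisor of class $DL_1$, so

$$
\sum_{Y\ni z}p_j(Y)\,(M\cdot Y)\le N. \tag{3.8}
$$

By ampleness, $(L_1+\dots+L_{e+2})^{s-1}\cdot Y>0$. Thus each $Y$ has $M\cdot Y\ge1$ for some $M$, and (3.8) gives $p_j(Y)\le N$. There are at most $s^{e+1}\le(2n)^{e+1}$ monomials. Summing (3.8) over them proves the second bound.

For 3, use the identity of rational differential forms

$$
\sum_{j\in J}\frac{w_j}{G}\,\frac{dc_j}{c_j}=\sum_{h=1}^n\frac{\omega_h}{G}\,dx_h .
$$

At a general point of $Y$, both $Z$ and $Y$ are smooth. If $t$ is a local equation of $Y$ there, then $c_j$ is $t^{p_j(Y)}$ times a unit. The left-hand side is therefore $\bigl(\sum_jp_j(Y)w_j/G\bigr)\,dt/t$ plus a regular form. The right-hand side is regular, so the coefficient of $dt/t$ vanishes on $Y$. □

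In the next two proofs, inequalities are evaluated along the subsequence, $V$ means $V(x_k)$, and $C$ denotes constants independent of $k$.

**Lemma 3.5.** *Under (A1) and (A3), property $P_1(\xi,1/N)$ holds on $S$ for every $\xi\in(0,1/N)$.*

**Proof.** Suppose not. By Lemma 3.3 there is a normalized sequence with $V\to0$ and

$$
\xi W_+>W_-+kV^{1/N}\|\omega\|_1. \tag{3.9}
$$

We may assume that the nonempty set $P=\{j\in J:w_j>0\}$ is constant. Every $j\in P$ is violated, because $\lambda_j\ge0$ on $\mathcal I$. Passing to a further subsequence, apply Lemma 3.4 to the families

$$
\{c_j:j\in P\},\qquad\{w_j:j\in J\},\qquad\{w_j:j\in J\}\cup\{\omega_1,\dots,\omega_n\}.
$$

Call their leading members $c_a$, $w_b$ and $G$. The function $\tau=w_b/G$ is regular at $z$.

Let $Y\ni z$ be a prime divisor with $p_a(Y)\ge1$. Since $c_j/c_a$ is regular at $z$ for $j\in P$, we have $p_j(Y)\ge1$ on $P$. Together with $0\le p_j(Y)\le N$ and (3.9), this gives

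$$
\sum_{j\in J}p_j(Y)w_j\ \ge\ W_+-NW_-\ \ge\ (1-N\xi)W_+\ \ge\ (1-N\xi)|w_b|.
$$

Hence $U=\sum_jp_j(Y)w_j/w_b$, which is regular at $z$, does not vanish at $z$. By statement 3 of Lemma 3.4, $\tau U$ vanishes on $Y$. Therefore $\tau$ vanishes on $Y$.

This holds for every $Y\ni z$ along which $c_a$ vanishes, and $p_a(Y)\le N$. By statement 4, $\tau^N/c_a$ is bounded near $z$. Thus

$$
|w_b|\le C|c_a|^{1/N}|G|\le CV^{1/N}|G|.
$$

For large $k$ this gives $|w_b|<|G|$, so $G$ is a component of $\omega$. It follows that $W_+\le(n+1)CV^{1/N}\|\omega\|_1$, which contradicts (3.9) for large $k$. □

**Lemma 3.6.** *Under (A1) and (A3), property $P_2(\beta)$ holds on $S$ with $\beta=1/(8n^3N)$.*

**Proof.** Suppose not. By Lemma 3.3 there is a normalized sequence with $V\to0$ and

$$
\sum_{j\in J}w_j>kV^\beta\bigl(V+\|\omega\|_1\bigr). \tag{3.10}
$$

We may assume that the set $Q\subset J$ of violated constraints is constant. Outside $Q$ we have $w_j\le0$, so $Q$ is nonempty. Pass to a subsequence on which the family $\{c_j:j\in Q\}$ has a leading member $c_a$, and the family

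$$
\{\lambda_jc_a:j\in J\}\cup\{w_j:j\in J\}\cup\{\omega_1,\dots,\omega_n\}
$$

has a leading member $G$. Apply Lemma 3.4 with $e=2$. One component of $\lambda$ is $\pm1$, so $c_a/G$ is regular at $z$. Moreover $W_-<W_+\le V$, and hence

$$
|G|\le V+\|\omega\|_1. \tag{3.11}
$$

For each $Y\ni z$ with $p_a(Y)\ge1$, define

$$
F_Y=\sum_{j\in J}\min\Bigl\{1,\frac{p_j(Y)}{p_a(Y)}\Bigr\}\frac{w_j}{G}.
$$

This function is regular at $z$. If $p_j(Y)>p_a(Y)$, then $w_j/G=\lambda_j(c_j/c_a)(c_a/G)$ vanishes on $Y$. So on $Y$ the function $F_Y$ agrees with $\sum_jp_j(Y)w_j/(p_a(Y)G)$. By statement 3 of Lemma 3.4, $F_Y$ vanishes on $Y$.

For $j\in Q$ we have $p_j(Y)\ge p_a(Y)$, so the coefficient of $w_j/G$ in $F_Y$ is one. For $j\notin Q$ the coefficient lies in $[0,1]$ and $w_j\le0$. Along the sequence, therefore,

$$
F_YG\ \ge\ \sum_jw_j\ >0.
$$

By statement 4, the function $c_a^{-1}\prod_YF_Y^{\,p_a(Y)}$ is bounded near $z$. With $T=\sum_Yp_a(Y)$, we obtain

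$$
\Bigl(\sum_jw_j\big/|G|\Bigr)^{T}\le C|c_a|\le CV.
$$

Since $V\to0$, this forces $T\ge1$. Statement 2 gives $T\le8n^3N=1/\beta$. Hence $\sum_jw_j\le CV^\beta|G|$, which contradicts (3.10) and (3.11) for large $k$. □

Lemmas 3.5 and 3.6, together with $N\le(4D)^n/4$, prove the main result.

**Theorem 3.7.** *Assume (A1) and (A3), and let $N$ be given by (3.7). On $S$, the constraints have property $P_1(\xi,1/N)$ for every $\xi\in(0,1/N)$, and property $P_2\bigl(1/(8n^3N)\bigr)$. In particular, whatever the number of constraints, one may take*

$$
\xi=\alpha=(4D)^{-n},\qquad\beta=(2n)^{-3}(4D)^{-n}.
$$

The first consequence is that, near $X$, consistent subproblems can be obtained without the linear program (2.2) and without knowing $N$.

**Corollary 3.8.** *Assume (A1) and (A2). Suppose that a method poses subproblems with the constraints (2.4) and $\|d\|_\infty\le\rho$, where $\rho\ge\rho_{\min}$. Suppose that it starts with $\xi=1$, halves $\xi$ after each inconsistent subproblem, and never increases $\xi$. There is an $\epsilon>0$ such that only finitely many inconsistent subproblems occur at points $x\in S$ with $V(x)\le\epsilon$. Under (A3), their number is at most $n\log_2(4D)$.*

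**Proof.** Take $N$ from Theorem 3.2, or from (3.7) under (A3). Let $j$ be the least integer with $2^{-j}<1/N$. Apply $P_1(2^{-j},1/N)$, and reduce $\epsilon$ until $\nu\epsilon^{1/N}\le\rho_{\min}$. After $j$ halvings, every subproblem at such a point is consistent. Under (A3), $j\le1+\log_2N\le n\log_2(4D)$. □

The second consequence bounds the work of the step that replaces restoration in [19].

**Corollary 3.9.** *Assume (A1) and (A2). There are $\epsilon,\theta>0$ with the following property. If the iterates of Algorithm 2.1 of [19] lie in $S$, and $\mathcal U_{k_0}\le\epsilon$ for some $k_0\ge1$, then after $j\ge1$ further executions of Step 4.2 all iterates satisfy $V\le1/(\theta j)$.*

**Proof.** By $P_2$, we can choose $\epsilon\le1$ so that $\Phi(x,\gamma\rho_{\min})\le V(x)/2$ for $x\in S$ with $V(x)\le\epsilon$. For $k\ge1$ we have $V(x_k)\le\mathcal U_k$, and the bounds do not increase.

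Consider an execution of Step 4.2 with $k\ge k_0$. Put $V=V(x_k)$ and $\Delta=V-\Phi(x_k,\sigma)\ge V/2$. Convexity of $q_l(x_k,\cdot)$ and Taylor's theorem give

$$
V(x_k+td)\le V-t\Delta+Ct^2,\qquad 0\le t\le1,
$$

with $C>0$ independent of $k$. The step accepted in (2.3) therefore has $t\ge\min\{1,r(1-\eta)\Delta/C\}$. Consequently $\mathcal U_{k+1}\le V-\theta V^2$ for a constant $\theta>0$.

If $\mathcal U_{k+1}=0$, all later iterates are feasible. Otherwise $1/\mathcal U_{k+1}\ge1/V+\theta\ge1/\mathcal U_k+\theta$. Summing over the executions proves the claim. □

**Corollary 3.10.** *Assume (A1) and (A3), and let $N$ be given by (3.7). There are $\epsilon,C>0$ such that $\operatorname{dist}(x,X)\le CV(x)^{1/N}$ for all $x\in S$ with $V(x)\le\epsilon$.*

**Proof.** Fix $\xi<1/N$, and apply $P_1(\xi,1/N)$ on the set $S'$ of points within $\ell_\infty$ distance one of $S$. Put $\psi=V^{1/N}$ and $\mu=\xi/(2N\nu)$. Let $y$ minimize the coercive function $\psi(\cdot)+\mu\|\cdot-x\|_\infty$. Then $V(y)\le V(x)$ and $\|y-x\|_\infty\le\psi(x)/\mu$. In particular $y\in S'$ if $\epsilon$ is small.

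If $V(y)>0$, take a $\xi$-step at $y$ with $\|d\|_\infty\le\nu\psi(y)$. As $t\downarrow0$,

$$
\psi(y+td)\le\psi(y)-t\,\xi\psi(y)/N+o(t),
$$

while the distance term grows by at most $t\,\xi\psi(y)/(2N)$. This contradicts minimality, so $y\in X$. □

## 4 Examples

In all the examples the origin is feasible, and $S$ is a compact neighbourhood of it. The first three take $D\ge2$ and use the points

$$
x(s)=\bigl(s,s^D,\dots,s^{D^{n-1}}\bigr),\qquad 0<s<1.
$$

Such chains are the usual source of large Łojasiewicz exponents; see [13].

**EXAMPLE 1** (the fraction $\xi$). Take

$$
x_1\le0,\qquad x_{i+1}-x_i^D\le0\ \ (i<n),\qquad -x_n^D\le0 .
$$

Only the first constraint is violated at $x(s)$. A $\xi$-step must satisfy

$$
\frac{d_1}{x_1}\le-\xi,\qquad \frac{d_{i+1}}{x_{i+1}}\le D\,\frac{d_i}{x_i},\qquad \frac{d_n}{x_n}\ge-\frac1D .
$$

Hence $\xi\le D^{-n}$, however long the step is allowed to be.

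**EXAMPLE 2** (the exponent $\alpha$). Take

$$
x_i^D-x_{i+1}\le0\ \ (i<n),\qquad x_n^D\le0 .
$$

Here $V(x(s))=s^{D^n}$. A $\xi$-step satisfies $d_n/x_n\le-\xi/D$ and $Dd_i/x_i\le d_{i+1}/x_{i+1}$. Thus $|d_1|\ge\xi D^{-n}s$, and $P_1(\xi,\alpha)$ requires $\alpha\le D^{-n}$.

**EXAMPLE 3** (the exponent $\beta$). Let $n\ge2$, and take

$$
x_{i+1}-x_i^D=0\ \ (i<n),\qquad x_n^{D-1}=0,\qquad (1+x_1)x_n^{D-1}=0 .
$$

At $x(s)$, put $v=x_n^{D-1}=s^{(D-1)D^{n-1}}$, so that $V=(2+s)v$. Let $d$ be arbitrary and put $\phi=q_l(x(s),d)$. The last two linearized constraints have the values

$$
\ell=v\bigl(1+(D-1)d_n/x_n\bigr)\qquad\text{and}\qquad(1+s)\ell+vd_1 .
$$

Hence $|d_1/x_1|\le2\phi/(sv)$. The other constraints give

$$
|d_{i+1}/x_{i+1}|\le D|d_i/x_i|+\phi/x_{i+1},
$$

and $x_{i+1}\ge sv$. It follows that $|d_n/x_n|\le C\phi/(sv)$, where $C$ depends only on $n$ and $D$. The formula for $\ell$ now yields

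$$
1\le(D-1)|d_n/x_n|+\phi/v\le(CD+1)\phi/(sv).
$$

So $\Phi(x(s),\sigma)\ge sv/(CD+1)$ for every $\sigma$. Property $P_2(\beta)$ therefore requires $\beta\le1/\bigl((D-1)D^{n-1}\bigr)\le2D^{-n}$.

**EXAMPLE 4** (analyticity). Let $n=1$ and $c(x)=e^{-1/x^2}(2+\sin x^{-3})$, with $c(0)=0$. This function is $C^\infty$, and

$$
c'(x)=x^{-4}e^{-1/x^2}\bigl(2x(2+\sin x^{-3})-3\cos x^{-3}\bigr)
$$

has zeros that accumulate at the origin. At these zeros, the constraint $c(x)\le0$ has $\Phi=V>0$ for every radius, and it admits no $\xi$-step. Both $P_1$ and $P_2$ fail for all values of their parameters.

For fixed $n\ge2$, Examples 1–3 show that Theorem 3.7 has the optimal order in $D$. For $\xi$ and $\alpha$, the remaining gap is a factor of at most $4^{n-1}$. We do not know whether $N=D^n$ suffices for all systems.
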